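# Sliced Probability Divergences Are Universal Among Dimension-Free Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced divergences compare probability measures through their random projections, and their sample complexity does not depend on the dimension. We prove the converse. On the unit ball of $\mathbb R^d$, every rotation-invariant, uniformly Wasserstein-continuous divergence with dimension-free sample complexity is a uniform limit of sliced divergences. It is also controlled, uniformly in $d$, by the normalized Sliced-Wasserstein distance. The geometric features preserved by slicing are therefore exactly those that can be estimated without a curse of dimensionality. We obtain the sharp rates. At sample complexity $n^{-1/2}$, slices of dimension $k$ reproduce the divergence up to $k^{-1/4}$, and a Sliced-Wasserstein distance $\delta$ bounds it by $(\log\frac1\delta)^{-1/3}$. Max-slicing along spheres improves this bound to $(\log\log\frac1\delta/\log\frac1\delta)^{1/2}$. No divergence with a polynomial dimension-free sample complexity, sliced or not, can do better.

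## 1 Introduction

Generative modeling and two-sample testing both require a divergence that can be estimated from a reasonable number of samples. The Wasserstein distance fails this requirement in high dimension. Many substitutes meet it on bounded domains, including kernel discrepancies [9], entropic transport costs [8] and max-sliced distances [7]. Nadjahi et al. [1] identified a general mechanism: the average of a base divergence over random projections inherits the sample complexity of the one-dimensional problem. They left two questions open. Which geometric features does slicing preserve? How much discriminative power does it give up?

Existing answers mainly compare sliced distances with the Wasserstein distance $\mathbf W_1$ in a fixed dimension, starting with Bonnotte [2]. The optimal Hölder exponent is $1/d$ for the Sliced-Wasserstein distance [3] and $2/(d+2)$ for its max-sliced version [4, 5]. The exponents for all orders, and for the comparison of these two distances with each other, were found in [6]. All of them vanish as $d\to\infty$. In that regime $\mathbf W_1$ is not an attainable benchmark, since it cannot be estimated. In this paper, we compare slicing with *all rotation-invariant divergences that can be estimated*, under a continuity assumption. We do not require the triangle inequality, convexity or a representation by test functions.

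We first show that such a divergence is close to its own sliced version, with slices whose dimension does not depend on $d$ (Theorem 1). We then show that one-dimensional slices already control it. Suppose that it is Lipschitz and that $n$ samples estimate it to accuracy $\varepsilon$. Any two measures that it separates by $4\varepsilon$ are then at normalized Sliced-Wasserstein distance at least $e^{-Cn/\varepsilon}$, whatever the dimension (Theorem 2). For a max-sliced distance whose slices are spheres, the bound becomes $\varepsilon^{Cn}$ (Theorem 3). The first question of [1] thus has an exact answer (Theorem 4).

Next, we prove that the three bounds are sharp (Theorem 5 and Corollary 1). The lower bound matching Theorem 3 applies to every divergence with a polynomial dimension-free sample complexity. This answers the second question: the worst-case loss is exponential, every statistically efficient divergence suffers such a loss, and a sliced divergence achieves the smallest possible one.

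Theorem 4 is a Euclidean analogue of the equivalence between testability of graph parameters and continuity in the cut distance [10]; see [11] for sampling metrics in other settings. Describing a measure by the Gram matrices of its samples goes back to [22]. The short proof of Theorem 1 follows the principle that small coresets yield dimension reduction [12]. Theorem 2 uses polynomial kernels of Newman–Shapiro type [13]. Our lower bounds build on moment matching under Gaussian noise [14, 5], and on the observation that a divergence which generalizes cannot tell a measure from a large sample of it [15].

## 2 Preliminaries and Technical Background

**Notations.** Let $\mathsf B_d$ be the closed unit ball of $(\mathbb R^d,|\cdot|)$ and $\mathcal P_d$ the set of probability measures on it. For $k\le d$, we view $\mathbb R^k$ as a subspace of $\mathbb R^d$. We write $f_\sharp\mu$ for a push-forward, $\hat\mu_n$ for the empirical measure of $n$ independent draws from $\mu$, and $\|\lambda\|_{\rm TV}$ for the mass of $|\lambda|$. The letters $c,C$ denote positive universal constants that may change from line to line.

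**Geometric divergences.** Let $\omega:\mathbb R_+\to\mathbb R_+$ be continuous, concave and nondecreasing, with $\omega(0)=0$.

**Definition 1.** A functional $\mathbf D:\mathcal P_d\times\mathcal P_d\to\mathbb R$ is *$\omega$-geometric* if it satisfies the following conditions.

- **A1.** $\mathbf D(U_\sharp\mu,U_\sharp\nu)=\mathbf D(\mu,\nu)$ for every $U\in O(d)$.
- **A2.** $|\mathbf D(\mu,\nu)-\mathbf D(\mu',\nu')|\le\omega\big(\mathbf W_2(\mu,\mu')+\mathbf W_2(\nu,\nu')\big)$.

A *divergence* is a nonnegative measurable functional that vanishes on the diagonal. As in [1], the *sample complexity* of a functional is
$$\beta_{\mathbf D}(n)=\sup_{\mu,\nu\in\mathcal P_d}\mathbb E\,|\mathbf D(\hat\mu_n,\hat\nu_n)-\mathbf D(\mu,\nu)|,$$
where the two samples are independent.

**Sliced divergences.** Let $\Theta$ be a uniformly distributed $k\times d$ matrix with orthonormal rows, and set $\Pi_k=\sqrt{d/k}\,\Theta$, so that $\mathbb E|\Pi_kx|^2=|x|^2$. The sliced version of a base functional $\mathbf\Delta$ on $\mathbb R^k$ is
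$$\mathbf{S\Delta}(\mu,\nu)=\mathbb E\,\mathbf\Delta(\Pi_{k\sharp}\mu,\Pi_{k\sharp}\nu).$$
For $k=1$, this is the construction of [1] applied to data in the ball of radius $\sqrt d$, which contains $[-1,1]^d$. The normalized Sliced-Wasserstein distance is
$$\mathsf{SW}(\mu,\nu)=\mathbb E\,\mathbf W_1(\Pi_{1\sharp}\mu,\Pi_{1\sharp}\nu)=\sqrt d\;\mathbf{SW}_1(\mu,\nu).$$
It is a metric, and $\mathsf{SW}\le\mathbf W_1$. We will use the spherical cap bound $\mathbb P(|\Pi_1x|\ge t)\le2e^{-t^2/2}$ for $x\in\mathsf B_d$. Together with the formula for $\mathbf W_1$ in terms of distribution functions, it gives, for $X\sim\mu$,
$$\mathbb E\,\mathsf{SW}(\hat\mu_n,\mu)\le n^{-1/2}\int_{\mathbb R}\mathbb P(|\Pi_1X|\ge|t|)^{1/2}\,dt\le Cn^{-1/2}.\tag{1}$$

**Spherical max-sliced distance.** For $\varphi_{u,t}(x)=\langle u,x\rangle+t|x|^2$, define
$$\mathsf{MS}(\mu,\nu)=\sup_{|u|^2+t^2=1}\mathbf W_1(\varphi_{u,t\,\sharp}\mu,\varphi_{u,t\,\sharp}\nu).$$
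This is a generalized max-sliced distance in the spirit of [16], whose slices are spheres and hyperplanes. It is a metric, and $\mathsf{MS}\le\sqrt5\,\mathbf W_1$. By [7, Corollary 1.3], a measure on a ball of radius $R$ is at expected max-sliced $\mathbf W_1$ distance at most $CRn^{-1/2}$ from its empirical measure. Applying this after the lift $x\mapsto(x,|x|^2)$ gives $\beta_{\mathsf{MS}}(n)\le Cn^{-1/2}$.

## 3 Universality of Sliced Probability Divergences

This section contains our main results. Their proofs are in Appendix A.

**Representation by slices.** Let $\kappa$ be the nearest-point projection of $\mathbb R^k$ onto $\mathsf B_k\subset\mathsf B_d$. Every functional $\mathbf D$ induces a base functional $\mathbf\Delta_k(\mu',\nu')=\mathbf D(\kappa_\sharp\mu',\kappa_\sharp\nu')$ on $\mathbb R^k$.

**Theorem 1.** *Let $\mathbf D$ be $\omega$-geometric. For all $1\le k\le d$, $n\ge1$ and $\mu,\nu\in\mathcal P_d$,*
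$$\mathbb E\,\big|\mathbf D(\mu,\nu)-\mathbf\Delta_k(\Pi_{k\sharp}\mu,\Pi_{k\sharp}\nu)\big|\le2\beta_{\mathbf D}(n)+\omega\big(4\sqrt{n/k}\big).$$
*In particular, the same bound holds for $|\mathbf D(\mu,\nu)-\mathbf{S\Delta}_k(\mu,\nu)|$.*

**Topological properties.** The dimension of the slices in Theorem 1 grows with the desired accuracy. To control $\mathbf D$, one-dimensional slices are enough.

**Theorem 2.** *Let $\mathbf D$ be $\omega$-geometric, $\delta\in(0,1)$ and $\mu,\nu,\xi\in\mathcal P_d$ with $\mathsf{SW}(\mu,\nu)\le\delta$. For all $n\ge1$,*
$$|\mathbf D(\mu,\xi)-\mathbf D(\nu,\xi)|\le2\beta_{\mathbf D}(n)+\omega\Big(\frac{Cn}{\log(1/\delta)}\Big).$$

**Theorem 3.** *Let $\mathbf D$ be $\omega$-geometric and $\mu,\nu,\xi\in\mathcal P_d$. For all $n\ge1$,*
$$|\mathbf D(\mu,\xi)-\mathbf D(\nu,\xi)|\le2\beta_{\mathbf D}(n)+\omega\big(C\,\mathsf{MS}(\mu,\nu)^{1/(4n+8)}\big).$$

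Both theorems also hold in the second argument of $\mathbf D$. When $\mathbf D$ is a divergence, the choice $\xi=\nu$ bounds $\mathbf D(\mu,\nu)$ itself. A model trained to make $\mathsf{SW}$ small is therefore accurate for all geometric divergences with a given modulus and a given dimension-free sample complexity, at a tolerance that does not involve $d$.

**Statistical properties.** We can now identify what slicing preserves. The statement covers features of a single measure, since $\mathbf D$ may ignore one argument.

**Theorem 4.** *For each $d\ge1$, let $\mathbf D_d$ be an $\omega$-geometric functional on $\mathcal P_d$, with $\omega$ independent of $d$. The following are equivalent.*

*(a) There are estimators $\widehat{\mathbf D}_{d,n}$, based on $n$ samples from each measure, with $\sup_d\sup_{\mu,\nu}\mathbb E|\widehat{\mathbf D}_{d,n}-\mathbf D_d(\mu,\nu)|\to0$ as $n\to\infty$.*

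*(b) $\sup_d\beta_{\mathbf D_d}(n)\to0$ as $n\to\infty$.*

*(c) The sliced versions of $\mathbf D_d$ satisfy $\sup_{d\ge k}\sup_{\mu,\nu}|\mathbf D_d(\mu,\nu)-\mathbf{S\Delta}_k(\mu,\nu)|\to0$ as $k\to\infty$.*

*(d) For each $\varepsilon>0$ there is $\delta>0$ such that, in every dimension, $\mathsf{SW}(\mu,\mu')+\mathsf{SW}(\nu,\nu')\le\delta$ implies $|\mathbf D_d(\mu,\nu)-\mathbf D_d(\mu',\nu')|\le\varepsilon$.*

**Optimality.** Theorems 1–3 are sharp even among metrics. Note that a metric bounded by $\mathbf W_1$ satisfies A2 with $\omega(t)=t$.

**Theorem 5.** *There are universal $c,C>0$ with the following property. Let $r\ge C$ be an integer and $0<\varepsilon\le c$. In each case below, there exist $\mu,\nu\in\mathcal P_d$ and a metric $\mathbf D\le\mathbf W_1$ satisfying A1 such that*
$$\beta_{\mathbf D}(n)\le\varepsilon\min\{1,\sqrt{r/n}\}\ \text{ for all }n,\qquad\mathbf D(\mu,\nu)\ge c\varepsilon,$$
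*and such that the stated bound holds.*

*(i) If $1\le k\le cr/\varepsilon^2$ and $d\ge C(k+r/\varepsilon)$, then $\mathbb E\|\Pi_{k\sharp}\mu-\Pi_{k\sharp}\nu\|_{\rm TV}\le e^{-r}$.*

*(ii) If $d\ge Cr/\varepsilon$, then $\mathsf{SW}(\mu,\nu)\le e^{-cr/\varepsilon}$.*

*(iii) If $d\ge4r$ and $\mathbf D_0$ is any given divergence on $\mathcal P_d$, then $\mathbf D_0(\mu,\nu)\le2\beta_{\mathbf D_0}(\lceil\varepsilon^{-r/2}\rceil)$.*

For $\alpha\in(0,1/2]$, let $\mathcal D_\alpha$ be the class of $\omega$-geometric divergences, in all dimensions, with $\omega(t)=t$ and $\beta_{\mathbf D}(n)\le n^{-\alpha}$ for all $n$.

**Corollary 1.** *Write $L=\log(1/\delta)$, and take suprema over $\mathbf D\in\mathcal D_\alpha$ and $\mu,\nu$ (with $d\ge k$ in the first line). As $k\to\infty$ and $\delta\to0$, up to constants depending only on $\alpha$,*
$$\sup|\mathbf D(\mu,\nu)-\mathbf{S\Delta}_k(\mu,\nu)|\asymp k^{-\alpha/(1+2\alpha)},\tag{2}$$
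$$\sup\{\mathbf D(\mu,\nu):\mathsf{SW}(\mu,\nu)\le\delta\}\asymp L^{-\alpha/(1+\alpha)},\tag{3}$$
$$\sup\{\mathbf D(\mu,\nu):\mathsf{MS}(\mu,\nu)\le\delta\}\asymp\Big(\frac{\log L}{L}\Big)^{\alpha}.\tag{4}$$
*The lower bound in (4) still holds if $\mathsf{MS}$ is replaced by any family of divergences with sample complexity at most $Kn^{-a}$ in every dimension, where $K,a>0$. Its constant then depends on $K$ and $a$ too.*

Neither condition of Definition 1 can be dropped from Theorem 2. The divergence $|\mu(\{0\})-\nu(\{0\})|$ shows this for A2. For A1, take the pair of Theorem 5(ii) with $\varepsilon=c$ and $r\to\infty$, and let $f$ be its Kantorovich potential. The divergence $(\mu',\nu')\mapsto|\int f\,d(\mu'-\nu')|$ satisfies A2, has sample complexity at most $2n^{-1/2}$, and separates this pair by a constant.

## 4 Applications

We first show that universality is a property of the slicing operation and does not depend on the choice of $\mathbf W_1$. The next result applies to the total variation, Kullback–Leibler and Cramér divergences, among others.

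**Corollary 2.** *Let $\mathbf\Delta:\mathcal P(\mathbb R)^2\to[0,\infty]$ be weakly lower semicontinuous and positive off the diagonal. Let $(\mathbf D_d)$ be divergences satisfying the equivalent conditions of Theorem 4. For each $\varepsilon>0$ there is $\delta>0$ such that, in every dimension, $\mathbf{S\Delta}(\mu,\nu)\le\delta$ implies $\mathbf D_d(\mu,\nu)\le\varepsilon$.*

Consider next the ordinary max-sliced distance, which is meant to be more discriminative than an average over directions. By [7], a constant multiple of it lies in $\mathcal D_{1/2}$, so $\mathsf{SW}$ controls it uniformly in $d$. The converse fails: the Dirac mass at $0$ and the uniform measure on the unit sphere are at max-sliced distance at most $d^{-1/2}$, whereas their $\mathsf{SW}$ distance stays bounded below. Thus the quadratic term in $\mathsf{MS}$ is necessary.

Finally, [1] warned that the Monte Carlo approximation of a sliced divergence may limit its performance in high dimension. For detection, the number of projections need not grow with $d$. The following is a quantitative counterpart of the one-projection theorem of [17].

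**Proposition 1.** *Let $\mathbf D$ be an $\omega$-geometric divergence with $\omega(t)=t$, and let $\varepsilon>0$. If $\beta_{\mathbf D}(n)\le\varepsilon$ and $\mathbf D(\mu,\nu)\ge4\varepsilon$, then*
$$\mathbb P\Big(\mathbf W_1(\Pi_{1\sharp}\mu,\Pi_{1\sharp}\nu)\ge(\varepsilon/n)^{Cn/\varepsilon}\Big)\ge\frac12 .$$

## 5 Conclusion

Among geometric functionals, dimension-free estimability is equivalent to being preserved by slicing. We determined the worst-case cost of slicing up to constants, and showed that max-slicing along spheres is optimal among all divergences with polynomial dimension-free sample complexity. Our results concern bounded supports, and the sharp rates refer to the plug-in sample complexity of [1]. The extremal metrics are built from nonlinear functionals, so the rates may improve for integral probability metrics.

## Broader Impact

This work is theoretical. Its guarantees are uniform over a very large class of divergences and require exponentially small sliced distances, so they should not be read as practical sample-size prescriptions.

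## References

[1] K. Nadjahi, A. Durmus, L. Chizat, S. Kolouri, S. Shahrampour, U. Şimşekli. Statistical and topological properties of sliced probability divergences. *NeurIPS*, 2020.

[2] N. Bonnotte. *Unidimensional and Evolution Methods for Optimal Transportation*. PhD thesis, Paris 11, 2013.

[3] G. Carlier, A. Figalli, Q. Mérigot, Y. Wang. Sharp comparisons between sliced and standard 1-Wasserstein distances. Preprint, 2025.

[4] S. Bobkov, F. Götze. Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance. arXiv:2412.10276.

[5] J. Niles-Weed, J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374.

[6] A. Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888.

[7] M. Boedihardjo. Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666.

[8] P. Rigollet, A. Stromme. On the sample complexity of entropic optimal transport. *Ann. Statist.*, 2025.

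[9] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. *JMLR*, 2012.

[10] C. Borgs, J. Chayes, L. Lovász, V. Sós, K. Vesztergombi. Convergent sequences of dense graphs I. *Adv. Math.*, 2008.

[11] E. Levin, V. Chandrasekaran. Any-dimensional learning by sampling. arXiv:2607.07680.

[12] M. Charikar, E. Waingarten. The Johnson–Lindenstrauss lemma for clustering and subspace approximation: from coresets to dimension reduction. Preprint, 2022.

[13] D. Newman, H. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*, Birkhäuser, 1964.

[14] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.

[15] S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets. *ICML*, 2017.

[16] S. Kolouri, K. Nadjahi, U. Şimşekli, R. Badeau, G. Rohde. Generalized sliced Wasserstein distances. *NeurIPS*, 2019.

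[17] J. Cuesta-Albertos, R. Fraiman, T. Ransford. A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.*, 2007.

[18] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[19] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

[22] L. Dovbysh, V. Sudakov. Gram–de Finetti matrices. *Zap. Nauchn. Sem. LOMI*, 1982.

## A Postponed proofs for Section 3

### A.1 Reduction to finite samples

Fix $n$ and set $N=2n$. For $x,y\in\mathsf B_d^N$ and $p\in\{1,2\}$, define the pseudo-metric
$$\varrho_p(x,y)=\min_{U\in O(d)}\Big(\frac1N\sum_{i=1}^N|x_i-Uy_i|^p\Big)^{1/p}.$$
We have $\varrho_2\le\sqrt{2\varrho_1}$. Write $\mathbf D[x]$ for the value of $\mathbf D$ on the empirical measures of the two halves of $x$. By A1 and A2,
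$$|\mathbf D[x]-\mathbf D[y]|\le\omega(2\varrho_2(x,y)).\tag{S1}$$
Let $\mathcal K_p$ be the optimal transport cost, for the cost function $\varrho_p$, between $\mu^{\otimes n}\otimes\xi^{\otimes n}$ and $\nu^{\otimes n}\otimes\xi^{\otimes n}$. The definition of $\beta_{\mathbf D}$, (S1) and Jensen's inequality give
$$|\mathbf D(\mu,\xi)-\mathbf D(\nu,\xi)|\le2\beta_{\mathbf D}(n)+\omega(2\mathcal K_2),\qquad\mathcal K_2\le\sqrt{2\mathcal K_1}.\tag{S2}$$

By duality, $\mathcal K_p$ is the supremum of
$$\Lambda(F)=\int F\,d\big((\mu^{\otimes n}-\nu^{\otimes n})\otimes\xi^{\otimes n}\big)$$
over functions $F$ that are 1-Lipschitz for $\varrho_p$ and vanish at $0$. These functions are $O(d)$-invariant and bounded by $1$.

A *section* of $F$ is a function on $\mathsf B_d$ obtained by freezing all arguments but one. Set $\lambda=\mu-\nu$. Replacing the factors $\mu$ by $\nu$ one at a time gives, for every bounded measurable $F$,
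$$|\Lambda(F)|\le n\sup\Big\{\Big|\int h\,d\lambda\Big|:h\text{ is a section of }F\Big\}.\tag{S3}$$

### A.2 Proof of Theorem 1

Write $\Pi=\Pi_k$. Fix $x\in\mathsf B_d^N$, and let $E$ be the span of its points and $P_E$ the orthogonal projection onto $E$. The polar decomposition gives $\Pi|_E=UH$, where $U\in O(d)$ and $H=(P_E\Pi^\top\Pi|_E)^{1/2}$. Since $|s-1|\le|s^2-1|$ for $s\ge0$, every $v\in E$ satisfies
$$|\Pi v-Uv|=|Hv-v|\le\big|P_E(\tfrac dkQ-I)v\big|,\qquad Q=\Theta^\top\Theta .$$

In any orthonormal basis, $Q_{11}$ has mean $k/d$ and variance $\frac{2k(d-k)}{d^2(d+2)}\le2k/d^2$. The identity $\sum_{j\ge2}Q_{1j}^2=Q_{11}-Q_{11}^2$ and symmetry give $\mathbb EQ_{1j}^2\le k/d^2$ for $j\ge2$. Choose a basis that starts with $v/|v|$ and contains a basis of $E$. Then
$$\mathbb E|\Pi v-Uv|^2\le(N+1)|v|^2/k.$$
The projection onto $\mathsf B_d$ is 1-Lipschitz, fixes $Ux_i$ and restricts to $\kappa$ on $\mathbb R^k$. Hence $\mathbb E\varrho_2(x,\kappa\Pi x)^2\le3n/k$, where $\kappa\Pi$ acts on each point.

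Now draw $X\sim\mu^{\otimes n}\otimes\nu^{\otimes n}$ independently of $\Pi$. By (S1),
$$\mathbb E\big|\mathbf D[X]-\mathbf D[\kappa\Pi X]\big|\le\omega(4\sqrt{n/k}).$$
The variable $\mathbf D[X]$ estimates $\mathbf D(\mu,\nu)$ with mean error at most $\beta_{\mathbf D}(n)$. Conditionally on $\Pi$, the variable $\mathbf D[\kappa\Pi X]$ estimates $\mathbf\Delta_k(\Pi_\sharp\mu,\Pi_\sharp\nu)$ with the same bound. The triangle inequality concludes. ∎

### A.3 Proof of Theorem 2

A section of an invariant function depends only on $|x|$ and on fewer than $N$ linear forms. We approximate it by a polynomial in these variables, and bound its integral through moment tensors.

Below, $g$ is a standard Gaussian vector and $\|\cdot\|$ is the Hilbert–Schmidt norm. Define
$$M_{a,l}=\int x^{\otimes a}|x|^{2l}\,d\lambda(x),\qquad p_j(g)=\int\langle g,x\rangle^j\,d\lambda(x).$$

**Lemma S1.** *If $j=a+2l\ge1$, then $\|M_{a,l}\|^2\le\frac{j+1}{j!}\,\mathbb Ep_j(g)^2\le144^j\,\mathsf{SW}(\mu,\nu)$.*

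*Proof.* The Wick expansion [18] reads
$$\langle g,x\rangle^j=\sum_{a+2l=j}\frac{j!}{2^l\,l!\,a!}\,|x|^{2l}\,{:}\langle g,x\rangle^a{:}\,,\qquad\mathbb E\big[{:}\langle g,x\rangle^a{:}\;{:}\langle g,y\rangle^b{:}\big]=\mathbf 1_{a=b}\,a!\,\langle x,y\rangle^a.$$
Therefore
$$\mathbb Ep_j(g)^2=j!\sum_{a+2l=j}\binom j{2l}\binom{2l}l4^{-l}\,\|M_{a,l}\|^2.\tag{S4}$$
The first inequality follows from $\binom{2l}l4^{-l}\ge1/(2l+1)$.

Let $w(g)$ be the $\mathbf W_1$ distance between the images of $\mu$ and $\nu$ under $\langle g,\cdot\rangle$. Since $\mathbb E|g|\le\sqrt d$, we have $\mathbb Ew(g)\le\mathsf{SW}(\mu,\nu)$. For real $s,t$,
$$|s^j-t^j|^2\le2j|s-t|\,(|s|^{2j-1}+|t|^{2j-1}).$$
The Cauchy–Schwarz inequality under an optimal coupling thus gives
$$p_j(g)^2\le2j\,w(g)A_j(g),\qquad A_j(g)=\int|\langle g,x\rangle|^{2j-1}d(\mu+\nu)(x),\tag{S5}$$
and $\mathbb EA_j\le2^{j+1}j!$. It follows that $(\mathbb E|p_j|)^2\le4j\,2^jj!\,\mathsf{SW}(\mu,\nu)$.

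Gaussian hypercontractivity [18] states that $\|p_j\|_{L^4}\le3^{j/2}\|p_j\|_{L^2}$. With Hölder's inequality, it gives $\|p_j\|_{L^2}\le3^j\|p_j\|_{L^1}$. We conclude using $4j(j+1)18^j\le144^j$. ∎

Identity (S4) holds for any finitely supported signed measure, and symmetric tensors are linear combinations of tensor powers. Its term $l=0$ therefore shows that every symmetric tensor $A$ of order $a$ satisfies
$$a!\,\|A\|^2\le\mathbb E\langle A,g^{\otimes a}\rangle^2.\tag{S6}$$

**Lemma S2.** *For integers $q,s\ge1$, there is an $O(q)$-equivariant Markov kernel $K$ on $\mathsf B_q$ that maps bounded measurable functions to polynomials of degree at most $4s$, and satisfies $\int|x-y|^2K(x,dy)\le(4q/s)^2$.*

*Proof.* If $s\le q$, take $K(x,\cdot)$ to be the Dirac mass at $0$. Otherwise, let $t$ be the first coordinate of a uniform point of $\mathbb S^q$, and set $\ell=(q-1)/2$. The orthonormal polynomials of $t$ are the Gegenbauer polynomials. For $j>s$, they satisfy
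$$tP_j=a_{j+1}P_{j+1}+a_jP_{j-1},\qquad2a_j=\Big(1-\frac{\ell(\ell-1)}{(j+\ell)(j+\ell-1)}\Big)^{1/2}\ge1-\frac{\ell^2}{s^2}.$$
Let $\phi=\sum_{i=1}^sc_iP_{s+i}$, with $c_i\propto\sin\frac{\pi i}{s+1}$ and $\sum c_i^2=1$. Then $\mathbb E\phi(t)^2=1$ and $\sum_{i<s}c_ic_{i+1}=\cos\frac\pi{s+1}$. Hence
$$\mathbb E[t\phi(t)^2]\ge1-\frac{\ell^2+\pi^2/2}{s^2}.$$

Put $\tilde x=(x,\sqrt{1-|x|^2})$. Draw $u\in\mathbb S^q$ with density $\phi(\langle\tilde x,u\rangle)^2$, and let $K(x,\cdot)$ be the law of its first $q$ coordinates. This kernel is equivariant, and
$$\mathbb E|u-\tilde x|^2\le(2\ell^2+\pi^2)/s^2\le(4q/s)^2.$$
The function $Kf$ is a polynomial of degree at most $4s$ in $\tilde x$ that is even in the last coordinate. It is therefore a polynomial of degree at most $4s$ in $x$. ∎

**Lemma S3.** *Let $\dim E\le N$ and $R(z,u)=\sum_{a+2l\le m}\langle A_{a,l},z^{\otimes a}\rangle u^l$, where the $A_{a,l}$ are symmetric tensors over $E$. If $|R|\le1$ on $\{|z|^2\le u\le1\}$, then $\|A_{a,l}\|\le C^{m+N}$.*

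*Proof.* For a unit vector $v\in E$, the polynomial $(\tau,u)\mapsto R(\tau v,u)$ is bounded by $1$ on $[-\frac12,\frac12]\times[\frac14,1]$. A univariate polynomial of degree at most $m$ that is bounded by $1$ on either interval has coefficients at most $C^m$, by Bernstein's growth estimate and Cauchy's formula. Applying this in each variable gives $|\langle A_{a,l},v^{\otimes a}\rangle|\le C^m$. By (S6) in $E$,
$$a!\,\|A_{a,l}\|^2\le C^{2m}\prod_{i=0}^{a-1}(N+2i)\le C^{2m}\,2^a a!\binom{N+a-1}{a}\le C^{2m}\,a!\,2^{N+2a}.\qquad∎$$

**Proposition S1.** *For every integer $s\ge n$,*
$$\mathcal K_2\le\frac{16n}s+C^s\max_{1\le a+2l\le4s}\|M_{a,l}\|.$$

*Proof.* Let $F$ be 1-Lipschitz for $\varrho_2$ with $F(0)=0$, and set $q=\min(N,d)$. Restrict $F$ to $\mathsf B_q^N$ and apply the kernel of Lemma S2 in each argument. The resulting function $G$ is $O(q)$-invariant, with $|G|\le1$ and $|G-F|\le8n/s$.

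Any $x\in\mathsf B_d^N$ can be mapped into $\mathsf B_q^N$ by an element of $O(d)$. Two such images have the same Gram matrix, so they differ by an element of $O(q)$. Thus $G$ extends to a continuous $O(d)$-invariant function on $\mathsf B_d^N$ satisfying the same two bounds.

We claim that every section $h$ of $G$ has the form $h(x)=R(P_Ex,|x|^2)$, with $R$ as in Lemma S3 and $m=4s$. If $d\le N$, take $E=\mathbb R^d$ and $R(z,u)=h(z)$. If $d>N$, take $E$ of dimension $N-1$ containing the frozen points. By invariance,
$$h(x)=Q(P_Ex,|x-P_Ex|),$$
where $Q$ is a polynomial of degree at most $4s$, bounded by $1$ on the unit ball of $E\times\mathbb R\cong\mathbb R^N$. Reflection in the last coordinate fixes the frozen points, so $Q$ is even in that coordinate. The polynomial $R(z,u)=Q(z,\sqrt{u-|z|^2})$ proves the claim.

Hence $\int h\,d\lambda=\sum\langle A_{a,l},M_{a,l}\rangle$, where $M_{0,0}=0$. By (S3) and Lemma S3,
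$$|\Lambda(F)|\le\frac{16n}s+n(4s+1)^2C^{4s+2n}\max_{1\le a+2l\le4s}\|M_{a,l}\|.$$
The result follows since $s\ge n$. ∎

*Proof of Theorem 2.* By Lemma S1 and Proposition S1, there is a universal $C_1\ge1$ such that $\mathcal K_2\le16n/s+C_1^s\sqrt\delta$ for $s\ge n$. Let $L=\log(1/\delta)$ and $s=\lfloor L/(2\log(2C_1))\rfloor$. If $s\ge n$, the second term is at most $2^{-s}$, so $\mathcal K_2\le17n/s\le Cn/L$. If $s<n$, the same bound follows from $\mathcal K_2\le2$. Now apply (S2). ∎

### A.4 Proof of Theorem 3

The next lemma is a weaker form of the inequality of [4]. We prove it to make explicit that its constant is universal.

**Lemma S4.** *Let $\mu',\nu'$ be probability measures on the ball of radius $\sqrt2$ in $\mathbb R^q$. If their projections on every unit direction are within $\delta$ in $\mathbf W_1$, then $\mathbf W_1(\mu',\nu')\le C\delta^{2/(q+4)}$.*

*Proof.* The Fourier transform of $\lambda'=\mu'-\nu'$ satisfies $|\hat\lambda'(z)|\le\delta|z|$. Let $f$ be 1-Lipschitz with $f(0)=0$. Clip $f$ between $\pm(3-|x|)_+$. This preserves its Lipschitz constant and its values on the supports, and gives $\|f\|_{L^2}^2\le9(18\pi e/q)^{q/2}$.

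Let $\gamma$ be the density of $\mathcal N(0,\eta^2I/q)$. Plancherel's formula gives
$$\|\lambda'*\gamma\|_{L^2}^2\le\delta^2\Big(\frac q{4\pi\eta^2}\Big)^{q/2}\frac{q^2}{2\eta^2}.$$
Thus
$$\Big|\int f\,d\lambda'\Big|\le2\eta+\|f\|_{L^2}\|\lambda'*\gamma\|_{L^2}\le2\eta+\delta(C/\eta)^{q/2+1}.$$
Take $\eta=C\delta^{2/(q+4)}$. ∎

*Proof of Theorem 3.* Since $\mathcal K_2\le2$, we may assume $\delta=\mathsf{MS}(\mu,\nu)\in(0,1]$. Let $h$ be a section of a function that is 1-Lipschitz for $\varrho_1$, and let $E$ be the span of the frozen points. Write $x=x'+x''$ along $E\oplus E^\perp$, and set $\psi(x)=(x',|x|^2)$. Invariance under $O(E^\perp)$ gives
$$N|h(x)-h(y)|\le|x'-y'|+\big||x''|-|y''|\big|\le4|\psi(x)-\psi(y)|^{1/2}.$$
For the last step, use $|x'-y'|^2\le2|\psi(x)-\psi(y)|$ and
$$\big||x''|-|y''|\big|^2\le\big||x''|^2-|y''|^2\big|\le3|\psi(x)-\psi(y)|.$$
The measures $\psi_\sharp\mu$ and $\psi_\sharp\nu$ satisfy the assumptions of Lemma S4 in dimension at most $2n$. Hence $N|\int h\,d\lambda|\le C\delta^{1/(2n+4)}$. By (S3), $\mathcal K_1\le C\delta^{1/(2n+4)}$, and (S2) concludes. ∎

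### A.5 Proof of Theorem 4

Statement (b) implies (a) trivially, (c) by Theorem 1, and (d) by Theorem 2 applied in each argument. For the converses, note that the values of $\mathbf D_d$ lie in an interval of length $\omega(4)$.

*(a) implies (b).* Clip the estimators to this interval, and let $\rho_n$ be their worst-case risk. Draw $n$ points with replacement from each of $\hat\mu_M$ and $\hat\nu_M$, and apply $\widehat{\mathbf D}_{d,n}$. The result estimates $\mathbf D_d(\hat\mu_M,\hat\nu_M)$ with risk at most $\rho_n$. An index is repeated with probability at most $n^2/M$. Conditionally on no repetition, the points are independent samples from $\mu$ and $\nu$. Thus
$$\beta_{\mathbf D_d}(M)\le2\rho_n+\omega(4)n^2/M.$$
Let $M\to\infty$, then $n\to\infty$.

*(c) implies (b).* For fixed $k$, the quantity $u_k(n)=\sup_{\xi\in\mathcal P_k}\mathbb E\mathbf W_2(\hat\xi_n,\xi)$ tends to $0$. If $d\ge k$, applying A2 on each slice gives
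$$\beta_{\mathbf D_d}(n)\le2\sup|\mathbf D_d-\mathbf{S\Delta}_k|+\omega(2u_k(n)).$$
If $d<k$, the last term alone is a bound. Let $n\to\infty$, then $k\to\infty$.

*(d) implies (b).* By (1) and Markov's inequality, $\beta_{\mathbf D_d}(n)\le\varepsilon+C\omega(4)/(\delta\sqrt n)$. ∎

### A.6 Proof of Theorem 5

We test whether a rotation can bring $O(r)$ sample points close to a sparse set. Our measures have three parts: an $r$-dimensional signal, a high-dimensional noise that blurs the signal in every slice, and anchor points that determine the rotation.

**Construction.** Let $d\ge4r$ and write $\mathbb R^d=\mathbb R^{2r}\times\mathbb R^{d'}$. By Kashin's theorem [19], there are a universal $b\in(0,\frac12]$ and an $r$-dimensional subspace $V\subset\mathbb R^{2r}$ on which $\|v\|_1\ge2b\sqrt{2r}\,|v|$. Let $v_J$ denote the restriction of $v$ to $J\subset\{1,\dots,2r\}$. The Cauchy–Schwarz inequality on $J$ and on $J^c$ gives
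$$|v_J|\ge b|v|\qquad\text{for }v\in V\text{ and }|J^c|\le2b^2r.\tag{S7}$$

Let $\mathsf a$ be uniform on the *anchors* $e_1,\dots,e_{2r}$, and let $\mu_0$ be uniform on $\{y\in V:|y|\le\frac12\}$. Let $\zeta$ be $\mathcal N(0,I_{d'}/(32d'))$ conditioned on $|w|\le\frac12$. We use the Gaussian tail bound
$$\mathbb P(|g|>t)\le2^{q/2}e^{-t^2/4}\quad\text{in }\mathbb R^q.\tag{S8}$$
In particular, the conditioning removes mass at most $e^{-d'}$. For a finite set $S\subset\operatorname{supp}\mu_0$, define
$$\mu^\star=\tfrac12\mathsf a+\tfrac12\,\mu_0\otimes\zeta,\qquad\mathsf Z_S=\{e_1,\dots,e_{2r}\}\cup\big(S\times\{|w|\le\tfrac12\}\big).$$
Fix an integer $C_0\ge3$ with $2e^{-C_0/4}\le b^2/12$, and put $n_0=C_0r$. Set
$$F_S(x)=\min_{U\in O(d)}\frac1{n_0}\sum_{i=1}^{n_0}\min\{\varepsilon,\operatorname{dist}(Ux_i,\mathsf Z_S)\},\qquad T_S(\mu)=\int F_S\,d\mu^{\otimes n_0}.$$
The functional $T_S$ is $O(d)$-invariant, takes values in $[0,\varepsilon]$, and vanishes on measures supported by $\mathsf Z_S$.

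**Lemma S5.** *For all $\mu,\nu\in\mathcal P_d$ and $n\ge1$,*
$$|T_S(\mu)-T_S(\nu)|\le\mathbf W_1(\mu,\nu),\qquad\mathbb E|T_S(\hat\mu_n)-T_S(\mu)|\le C\varepsilon\min\{1,\sqrt{r/n}\}.$$

*Proof.* Replacing $x_i$ by $x_i'$ changes $F_S$ by at most $\min\{\varepsilon,|x_i-x_i'|\}/n_0$. So $|T_S(\mu)-T_S(\nu)|\le\mathbb E\min\{\varepsilon,|X-Y|\}$ for every coupling $(X,Y)$, which proves the first claim.

In particular, changing one observation changes $T_S(\hat\mu_n)$ by at most $\varepsilon/n$. Its variance is then at most $\varepsilon^2/n$, by the Efron–Stein inequality. Its mean is the mean of $F_S$ on $n_0$ points drawn with replacement from the sample. Each draw repeats an earlier index with probability at most $n_0/n$. Replacing repeated draws by fresh samples shows that the bias is at most $\varepsilon n_0/n$. Together with $0\le T_S\le\varepsilon$, this proves the second claim. ∎

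**Lemma S6.** *There are universal $c_0,c_1>0$ such that $T_S(\mu^\star)\ge c_1\varepsilon$ whenever $r\ge C$, $\varepsilon\le\frac14$ and $|S|\le(c_0/\varepsilon)^r$.*

*Proof.* Draw independent pairs $(y_i,w_i)\sim\mu_0\otimes\zeta$ for $i\le n_0$, and select a set of indices $I$ by independent fair coins. Let $x_i=(y_i,w_i)$ for $i\in I$, and let $x_i$ be an independent uniform anchor otherwise. Then $x\sim(\mu^\star)^{\otimes n_0}$. Consider the event $\mathcal E$ on which:

- $|I|\ge n_0/3$;
- at most $b^2r$ anchors are absent from the sample;
- the matrix with columns $(y_i,w_i)$ has operator norm at most $C_1$.

The first two conditions each fail with probability at most $1/12$, by Hoeffding's and Markov's inequalities. A matrix with $n_0$ independent uniform unit columns in $\mathbb R^q$ has expected operator norm at most $C(1+\sqrt{n_0/q})$ [20, Theorem 4.6.1]. The $y_i$ and the $w_i$ are such columns multiplied by scalars in $[0,1]$, with $q=r$ and $q=d'\ge r$ respectively. Thus $\mathbb P(\mathcal E)\ge3/4$ for a universal $C_1$.

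Set $\eta=b^2/C_0\le1/12$. Suppose that $\mathcal E$ holds and $F_S(x)<\eta\varepsilon$, and let $U$ be a minimizer. Call $i$ *good* if $|Ux_i-z_i|<\varepsilon$ for some $z_i\in\mathsf Z_S$. Fewer than $\eta n_0=b^2r$ indices are not good. Anchors have norm $1$, and all other points involved have norm at most $1/\sqrt2$. So for good $i$, the point $z_i$ is an anchor exactly when $x_i$ is.

Let $J$ be the set of $j$ such that $e_j$ occurs at a good index. Then $|J^c|\le2b^2r$. There is a map $\pi:J\to\{1,\dots,2r\}$ with $|Ue_j-e_{\pi(j)}|<\varepsilon$, and it is injective because $2\varepsilon<\sqrt2$.

The set $I'$ of good indices in $I$ has at least $n_0/4$ elements. For $i\in I'$, let $s_i\in S$ be the first component of $z_i$. For $j\in J$,
$$y_i(j)-s_i(\pi(j))=\langle e_j-U^\top e_{\pi(j)},x_i\rangle+\langle e_{\pi(j)},Ux_i-z_i\rangle .$$
We bound the first term using the operator norm, and the second using the injectivity of $\pi$. For a universal $C_2$,
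$$\sum_{i\in I'}\sum_{j\in J}\big(y_i(j)-s_i(\pi(j))\big)^2\le4rC_1^2\varepsilon^2+2n_0\varepsilon^2\le C_2^2\varepsilon^2n_0/8 .$$
Consequently, at least $n_0/8$ of the $y_i$ lie in
$$\mathsf G_{J,\pi}=\bigcup_{s\in S}\Big\{y\in V:\sum_{j\in J}\big(y(j)-s(\pi(j))\big)^2\le C_2^2\varepsilon^2\Big\}.$$

By (S7), each set in this union has diameter at most $2C_2\varepsilon/b$. Hence
$$\mu_0(\mathsf G_{J,\pi})\le|S|\,(4C_2\varepsilon/b)^r\le e^{-r}\qquad\text{for }c_0=\frac b{4eC_2}.$$
There are at most $(2r+1)^{2r}$ pairs $(J,\pi)$. For large $r$, a union bound gives
$$\mathbb P(\mathcal E,\ F_S<\eta\varepsilon)\le(2r+1)^{2r}\,2^{n_0}e^{-rn_0/8}\le\tfrac14 .$$
Thus $T_S(\mu^\star)\ge\eta\varepsilon/2$. ∎

**Lemma S7.** *Let $\nu_0$ be a probability measure on $\operatorname{supp}\mu_0$ with the same moments as $\mu_0$ up to degree $m$. Let $\gamma_\tau$ be the density of $\mathcal N(0,\tau^2I)$ on $V$. Then*
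$$\|(\mu_0-\nu_0)*\gamma_\tau\|_{L^1}\le2^{-m}+4\cdot2^{r/4}e^{-\tau^2m^2/72}.$$

*Proof.* Let $\psi=\sqrt{\gamma_\tau}$, and obtain $\psi_0$ by restricting its Fourier transform to the ball of radius $m/6$. The normalized function $|\hat\psi|^2$ is the density of $\mathcal N(0,I/(4\tau^2))$. By Plancherel's formula and (S8),
$$\|\gamma_\tau-\psi_0^2\|_{L^1}\le2\|\psi-\psi_0\|_{L^2}\le2\cdot2^{r/4}e^{-\tau^2m^2/72}.$$

For $|y|\le\frac12$, the directional derivatives satisfy $\|\partial_y^j\psi_0\|_{L^2}\le(m/12)^j$. Leibniz's rule then gives $\|\partial_y^j(\psi_0^2)\|_{L^1}\le(m/6)^j$. Expand $y\mapsto\psi_0^2(\cdot-y)$ to order $m$. The Taylor polynomial integrates to zero against $\mu_0-\nu_0$. The remainder has $L^1$ norm at most
$$\frac{(m/6)^{m+1}}{(m+1)!}\le2^{-m-1}.$$
We conclude using $\|\mu_0-\nu_0\|_{\rm TV}\le2$. ∎

*Proof of Theorem 5.* For a small universal $c'>0$, set
$$\mathbf D(\mu,\nu)=c'\big(|T_S(\mu)-T_S(\nu)|+\varepsilon\,\mathsf{SW}(\mu,\nu)\big).$$
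By Lemma S5 and (1), this is an invariant metric bounded by $\mathbf W_1$, with the required sample complexity. It remains to choose $S$, $\mu$ and $\nu$.

*Cases (i) and (ii).* Let $m=\lfloor c_0r/(2e\varepsilon)\rfloor$, so that $m\ge r$ when $c$ is small. By Carathéodory's theorem, there is a measure $\nu_0$ as in Lemma S7 whose support $S$ satisfies
$$|S|\le\binom{m+r}r\le(2em/r)^r\le(c_0/\varepsilon)^r.$$
Take $\mu=\mu^\star$ and $\nu=\frac12\mathsf a+\frac12\nu_0\otimes\zeta$. Since $T_S(\nu)=0$, Lemma S6 gives $\mathbf D(\mu,\nu)\ge c\varepsilon$.

Write $\Theta=[\Theta_1,\Theta_2]$, where $\Theta_1$ has $2r$ columns. The cap bound, applied on $\frac14$-nets of the two unit spheres, gives
$$\mathbb P\big(\sqrt d\,\|\Theta_1\|_{\rm op}>2t\big)\le2\cdot9^{k+2r}e^{-t^2/2}.$$
So for a universal $C_3\ge1$, we have $d\|\Theta_1\|_{\rm op}^2\le C_3(k+m)$ with probability at least $1-e^{-m}$. Fix such a $\Theta$. Our assumptions ensure $d\ge2C_3(k+m)$, and therefore $\Theta_2\Theta_2^\top=I-\Theta_1\Theta_1^\top\succeq I/2$.

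Replacing $\zeta$ by the unconditioned Gaussian changes $\mu-\nu$ by at most $2e^{-d'}\le2e^{-m}$ in total variation. After this replacement, $\Theta_2w$ is Gaussian with covariance at least
$$\frac I{64d}\succeq\tau^2\,\Theta_1P_V\Theta_1^\top,\qquad\tau^2=\frac1{64C_3(k+m)}.$$
Thus $\Theta_1y+\Theta_2w$ has the law of $\Theta_1(y+\tau g)$ plus an independent Gaussian vector, where $g$ is standard Gaussian in $V$. Markov kernels contract total variation, so Lemma S7 gives, for a universal $c_2>0$,
$$\mathbb E\|\Pi_{k\sharp}\mu-\Pi_{k\sharp}\nu\|_{\rm TV}\le5\cdot2^{-m}+2^{r+1}\exp\Big(-\frac{c_2m^2}{k+m}\Big).\tag{S9}$$
If $\varepsilon\le c$ and $k\le cr/\varepsilon^2$, both $m/r$ and $m^2/(kr)$ can be made as large as we wish by decreasing $c$. This proves (i).

For $k=1$, the right side of (S9) is at most $Ce^{-cm}$. On the real line,
$$\mathbf W_1(\mu',\nu')^2\le\Big(\int|t|\,d|\mu'-\nu'|\Big)^2\le\|\mu'-\nu'\|_{\rm TV}\int t^2\,d(\mu'+\nu').$$
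Hence $\mathsf{SW}(\mu,\nu)^2\le2\,\mathbb E\|\Pi_{1\sharp}\mu-\Pi_{1\sharp}\nu\|_{\rm TV}$, which proves (ii).

*Case (iii).* Let $M=\lceil\varepsilon^{-r/2}\rceil$, so that $2^r\le M\le(c_0/\varepsilon)^r$ when $c$ is small. Let $\mu$ and $\nu$ be independent empirical measures of $M$ draws from $\mu^\star$. Let $S$ consist of the $V$-components of the atoms of $\nu$ that are not anchors, so that $T_S(\nu)=0$.

Conditionally on $\nu$, Lemmas S5 and S6 give $T_S(\mu)\ge c_1\varepsilon/2$ with probability at least $1-C\sqrt{r/M}\ge3/4$. Since $\mathbf D_0(\mu^\star,\mu^\star)=0$, Markov's inequality gives $\mathbf D_0(\mu,\nu)\le2\beta_{\mathbf D_0}(M)$ with probability at least $1/2$. Some realization satisfies both inequalities. ∎

### A.7 Proof of Corollary 1

For the upper bounds, apply Theorems 1, 2 and 3 with, respectively,
$$n=\lceil k^{1/(1+2\alpha)}\rceil,\qquad n=\lceil L^{1/(1+\alpha)}\rceil,\qquad n=\lfloor L/(12\log L)\rfloor.$$
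The last choice ensures $\delta^{1/(4n+8)}\le1/L$.

For the lower bounds, take $\varepsilon=r^{-\alpha}$ in Theorem 5. Then $\varepsilon\min\{1,\sqrt{r/n}\}\le n^{-\alpha}$, so $\mathbf D\in\mathcal D_\alpha$.

For (2), use case (i) with $r=\lceil(k/c)^{1/(1+2\alpha)}\rceil$. Since $\mathbf\Delta_k(\mu',\nu')\le\|\mu'-\nu'\|_{\rm TV}$, the error is at least $cr^{-\alpha}-e^{-r}$.

For (3), use case (ii) with $r=\lceil(L/c)^{1/(1+\alpha)}\rceil$.

Finally, if $\beta_{\mathbf D_0}(n)\le Kn^{-a}$, case (iii) gives $\mathbf D_0(\mu,\nu)\le2K\exp(-\frac{a\alpha}2r\log r)$. This is at most $\delta$ for $r=\lceil C'L/\log L\rceil$, with $C'$ depending on $a,\alpha,K$. This proves the last assertion, and the choice $\mathbf D_0=\mathsf{MS}$ gives the lower bound in (4). ∎

## B Postponed proofs for Section 4

### B.1 Proof of Corollary 2

Suppose $\mathbf D_d(\mu,\nu)>\varepsilon$. By Theorem 4(d), $\mathsf{SW}(\mu,\nu)\ge\delta_0$ for some $\delta_0>0$ independent of $d$, $\mu$ and $\nu$. Let $w$ be the $\mathbf W_1$ distance between $\Pi_{1\sharp}\mu$ and $\Pi_{1\sharp}\nu$, and let $v$ be the sum of their second moments. Then $\mathbb Ev\le2$ and $w^2\le2v$. The Paley–Zygmund and Markov inequalities give
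$$\mathbb P\big(w\ge\delta_0/2,\ v\le64/\delta_0^2\big)\ge\frac{\delta_0^2}{16}-\frac{\delta_0^2}{32}.$$
The pairs of measures on $\mathbb R$ satisfying these two constraints form a weakly compact set, because $\mathbf W_1$ is weakly continuous under a second-moment bound. This set avoids the diagonal, so $\mathbf\Delta\ge\delta_1>0$ on it. Therefore $\mathbf{S\Delta}(\mu,\nu)\ge\delta_1\delta_0^2/32$, and any smaller $\delta$ works. ∎

### B.2 Proof of Proposition 1

By A2, $\varepsilon\le1/2$. By (S2) with $\xi=\nu$, we have $\mathcal K_2\ge\varepsilon$. Apply Proposition S1 with $s=\lceil32n/\varepsilon\rceil$, followed by the first inequality of Lemma S1. We obtain $1\le j\le4s$ with $\|p_j\|_{L^2}\ge C^{-s}$.

The Carbery–Wright inequality [21] states that a nonzero polynomial $p$ of degree at most $j$ satisfies
$$\mathbb P\big(|p(g)|\le\tau\|p\|_{L^2}\big)\le Cj\tau^{1/j}.$$
Hence $|p_j(g)|\ge s^{-Cs}$ with probability at least $5/6$. By Markov's inequality, each of the bounds $A_j(g)\le6\cdot2^{j+1}j!$ and $|g|^2\le6d$ also holds with probability at least $5/6$. When all three hold, (S5) gives
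$$\frac{\sqrt d\,w(g)}{|g|}\ge s^{-Cs}\ge(\varepsilon/n)^{C'n/\varepsilon}$$
for a universal $C'$. The left side has the law of $\mathbf W_1(\Pi_{1\sharp}\mu,\Pi_{1\sharp}\nu)$. ∎
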